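\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Online Mixed Discrete and Continuous Optimization with Two-Point Feedback: Near-Optimal Dynamic Regret in Fixed Dimension}
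\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the regret bounds of Ye, Chi, Liu, Wang and Gupta for online mixed discrete and continuous optimization can be improved. In each of $T$ rounds, a decision maker plays one of $N$ discrete actions together with a point of a bounded convex set in $\R^d$, and is compared with the maximizer of that round. The rewards are bounded, and are concave and Lipschitz in the continuous action. The decision maker sees the exact reward at the played point and at one more point, whose discrete action may be different. We prove that regret $\tilde O(Nd^4(V^S+V^{\bx}))$ is achievable against an adaptive adversary, where $V^S$ is one plus the number of switches of the discrete maximizer and $V^{\bx}$ is the path length of the continuous maximizer. The horizon enters only through logarithms, and neither smoothness nor strong concavity is needed. A lower bound of $\Omega(\min\{T,N(V^S+dV^{\bx})\})$ on the unit ball shows that this is optimal, up to logarithmic factors, in every fixed dimension. The upper bound comes from a minimax argument and does not give an efficient algorithm.
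\end{abstract}

\section{Introduction}
Many sequential decisions have a discrete part and a continuous part, such as which sensors to activate and how much power to give them. Ye et al.~\cite{ye} modeled such decisions as Online Mixed Discrete and Continuous Optimization (OMDCO). The decision maker picks a set of at most $H$ out of $n$ elements and a point in $\R^d$, and the benchmark is the best pair of each round. With two function values per round, they state regret bounds of order $T^{3/4}$ for $H=1$ and approximate-regret bounds of order $T^{5/6}$ for $H>1$. Under strong concavity their exponents are $1/2$ and $2/3$. Each bound is also multiplied by a measure of how much the maximizers move.

In this paper, we show that the powers of $T$ can be removed. The formulation in \cite{ye} allows the reward to be observed at points other than the played one, but the algorithms there use the same set in both evaluations. Under that restriction, regret of order $\sqrt T$ against the exact optimum is unavoidable (Remark~\ref{rem:same}). Without it, the regret is proportional to the movement of the maximizers, up to logarithms. We first review the related work.

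For a single continuous variable, two-point feedback goes back to \cite{agarwal}. The closest result to ours is that of Yang et al.~\cite{yang}, who also compare with the per-round optimizers. If these have path length $V$, their regret is $O(1+V)$ with full information, or with exact gradients of smooth functions whose gradient vanishes at the optimizer. With two-point feedback and Lipschitz functions it is $O(\sqrt{T(1+V)})$, and their corresponding lower bound is for noisy gradients. Later two-point algorithms achieve the square-root rate against arbitrary comparators \cite{zhao,he}, and improve on it when the gradients vary slowly or are predictable \cite{yu,wang}. We know of no two-point bound that is nearly linear in $V$ for general Lipschitz concave functions. With exact cutting planes and a fixed optimizer, regret that does not grow with $T$ is known \cite{gollapudi}. One difference of two values, however, does not provide a cutting plane when $d\ge2$.

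Our analysis belongs to the information-theoretic line of work that began with \cite{russo} and was carried to adversarial convex bandits by minimax duality \cite{bdkp,be}. Bubeck and Sellke \cite{bs} obtained small-loss bounds in this way, and Min and Russo \cite{min} bounded nonstationary regret through the entropy rate of the optimal action. Summing information over scales is an idea from chaining \cite{asadi}. We also use the outlier removal of Dunagan and Vempala \cite{dv}, and a balancing identity in the spirit of the kernel of Bubeck, Lee and Eldan \cite{ble}. Gaussian integration by parts with a linear weight also appears in the recent work of Bakhtiari et al.~\cite{bakhtiari} on single-point convex bandits.

Our contributions are as follows. Let $N=\binom nH$, and assume that the rewards are bounded, concave and Lipschitz in the continuous variable, and observed exactly. First, we prove an inequality that is linear in the information: the regret of a round is bounded by a weighted sum, over all scales, of what one evaluation reveals about the maximizer at that scale (Proposition~\ref{prop:info}). Second, we deduce the regret bound $\tilde O(Nd^4(V^S+V^{\bx}))$ (Theorem~\ref{thm:main}), and we show that its dependence on $N$, $V^S$ and $V^{\bx}$ is optimal up to logarithms against adaptive adversaries (Theorem~\ref{thm:lower}). Third, we consider the assumption of \cite{ye} that one continuous point is optimal for all sets. Under it, $N$ can be replaced by $nH$ for modular rewards. It can be replaced by a polynomial in $n$ and $H$ for the approximate regret of \cite{ye}, provided the curvature and submodularity-ratio parameters are positive (Theorem~\ref{thm:sets}). We do not determine the optimal power of $d$, and our algorithms are not computationally efficient.

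\paragraph*{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, $\BB$ for the unit ball, and $\BI\{\cdot\}$ for an indicator. The positive and negative parts of $a\in\R$ are $a^+$ and $a^-$. Entropy and mutual information, in nats, are $\Ent(\cdot)$ and $I(\cdot\,;\cdot)$. In formal statements and proofs, $O(\cdot)$ hides only absolute constants. In discussions, $\tilde O(\cdot)$ also hides the constants $C,G,D$ below and powers of $\ln(4NdT)$.

\section{Problem Formulation and Preliminaries}
Let $1\le H\le n$, $\I=\{S\subseteq[n]:|S|\le H\}$, $\I_H=\{S\subseteq[n]:|S|=H\}$ and $N=|\I_H|$. At the start of round $t\in[T]$, an adversary selects a reward function $f_t:2^{[n]}\times\X\to\R_{\ge0}$ and a maximizer $(S_t^\star,\bx_t^\star)$ of $f_t$ over $\I\times\X$. The selection may be random and may depend on all points evaluated in earlier rounds. The decision maker then plays $(S_t,\bx_t)\in\I\times\X$. For $\alpha\in(0,1]$, the $\alpha$-regret is
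\[
R(\alpha)=\E\Big[\sum_{t=1}^T\big(\alpha f_t(S_t^\star,\bx_t^\star)-f_t(S_t,\bx_t)\big)\Big].
\]
The movement of the maximizers is measured by
\[
V^S=1+\sum_{t=1}^{T-1}\BI\{S_t^\star\ne S_{t+1}^\star\},\qquad V^{\bx}=\sum_{t=1}^{T-1}\norm{\bx_t^\star-\bx_{t+1}^\star}.
\]
We use the three standing assumptions of \cite{ye}, except that $\X$ need not contain a ball.

\begin{assum}\label{a:1}
The set $\X\subseteq D\BB\subseteq\R^d$ is nonempty, compact and convex.
\end{assum}
\begin{assum}\label{a:2}
For all $t$ and $S\in\I_H$, the function $f_t(S,\cdot)$ is concave and $G$-Lipschitz, with values in $[0,C]$. Here $G,C>0$.
\end{assum}
\begin{assum}\label{a:3}
For all $t$, the set function $f_t(\cdot,\bx_t^\star)$ is nondecreasing and vanishes at $\emptyset$.
\end{assum}

By Assumption~\ref{a:3}, we can enlarge $S_t^\star$ to size $H$ by a fixed rule, which preserves optimality and does not increase $V^S$. We therefore take $S_t^\star\in\I_H$. Our bounds are expressed through
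\begin{equation}\label{eq:V}
B=C+GD,\qquad \V=B(1+\ln N)\,\E[V^S]+d\big(B+G\,\E[V^{\bx}]\big).
\end{equation}

{\bf Information pattern.} With \emph{two-point feedback}, the decision maker names a second point $(\tilde S_t,\tilde\bx_t)\in\I\times\X$ along with the played one, and observes $f_t$ at both. As in \cite{ye}, only the played point counts toward the reward. We speak of \emph{same-set feedback} when $\tilde S_t=S_t$ is required.

{\bf Normalization.} In Section~\ref{sec:prelim} and in the proofs of the upper bounds, we divide the rewards by $B$ and multiply $\X$ by $G/B$. Then $\X\subseteq\BB$, the functions in Assumption~\ref{a:2} are $1$-Lipschitz with values in $[0,1]$, and $\V$ becomes $(1+\ln N)\E[V^S]+d(1+\E[V^{\bx}])$. Let $\ep$ be the largest power of $2$ not exceeding $1/(4dT)$, and put
\[
L=\ln(1/\ep),\qquad \D=\{\ep,2\ep,4\ep,\dots,1\}.
\]
Note that $1\le L\le2\ln(4dT)$ and $\sum_{s\in\D}s\le2$. Finally, fix a finite set $\X_0\subseteq\X$ that has a point within distance $\ep^3$ of every point of $\X$.

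\section{Results on Information and Regret}\label{sec:prelim}
This section contains the two tools behind our upper bounds. Both are proved in Appendix~\ref{app:A}.

\subsection{One evaluation of a random convex function}
In the next result, $w(\bx)$ should be read as the advantage of the played point over an alternative $(S',\bx)$. Condition (i) says that $(S',\bx^\star)$ is at least as good as the played point whenever the event $E$ occurs. Condition (ii) says that no fixed alternative is better on average.

\begin{prop}\label{prop:info}
On a finite probability space, let $E$ be an event, let $\bx^\star\in\X$ be a random point, and let $w:\X\to[-1,1]$ be a random convex $1$-Lipschitz function. Suppose that
\[
\text{\rm(i)}\ \ w(\bx^\star)\le0\text{ on }E,\qquad\text{\rm(ii)}\ \ \E[w(\bx)]\ge0\text{ for all }\bx\in\X_0.
\]
For $s\in\D$, let $Z_s$ be a random variable that determines both $\BI\{E\}$ and a point within distance $s$ of $\bx^\star$. For $\bx\in\X_0$, let $\hat w(\bx)$ be a random variable with $|\hat w(\bx)-w(\bx)|\le\ep^3$. Then there is a deterministic $\tilde\bx\in\X_0$ such that
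\[
\E\big[-w(\bx^\star)\BI\{E\}\big]\le K\Big(\ep+\sum_{s\in\D}s\,I\big(Z_s;\hat w(\tilde\bx)\big)\Big),
\]
where $K=c_0d^3L^9$ and $c_0\ge1$ is an absolute constant.
\end{prop}

The usual bounds on the information ratio have a square root on the right side, and this is the source of $\sqrt T$. To avoid it, we show that a convex function cannot often be large and positive near the likely positions of $\bx^\star$ without revealing something about $\bx^\star$. By (ii), it then cannot often be large and negative there either. It is therefore nearly flat, and convexity limits how far it can drop at $\bx^\star$. The weight $s$ matters because the description of a moving point at scale $s$ changes about $V^{\bx}/s$ times.

\subsection{From one round to $T$ rounds}
Fix a class of triples $(f,S^\star,\bx^\star)$, each consisting of a reward function and a maximizer that satisfy Assumptions~\ref{a:1}--\ref{a:3}. A \emph{one-round problem} is a finitely supported joint law of such a triple and of variables $Z_s=(S^\star,\bx_s)$, $s\in\D$, with $\norm{\bx_s-\bx^\star}\le s$. A \emph{rule} chooses a played point $(S,\bx)$ and a second point in $\I\times\X_0$. The choice may depend on the law and on independent randomness. The \emph{observation} $Y$ consists of the two points and their rewards, rounded down to multiples of $\ep^3$.

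\begin{prop}\label{prop:reduce}
Suppose that every one-round problem has a rule with
\begin{equation}\label{eq:oneround}
\E\big[\alpha f(S^\star,\bx^\star)-f(S,\bx)\big]\le\Gamma\Big(\ep+\sum_{s\in\D}s\,I(Z_s;Y)\Big).
\end{equation}
Then there is a randomized algorithm with two-point feedback such that $R(\alpha)=O(\Gamma L^2\V)$ against every adversary that selects from the class. If the rules use same-set feedback, so does the algorithm.
\end{prop}

\section{Algorithm Design and Regret Analysis}
By Proposition~\ref{prop:reduce}, it is enough to design a rule for one round. Algorithm~\ref{alg} plays greedily and leaves all exploration to the second evaluation. The results of this section are proved in Appendix~\ref{app:B}.

\begin{algorithm}[ht]
\caption{Rule for a one-round problem}\label{alg}
\begin{algorithmic}[1]
\State Play a point $(S,\bx)\in\I_H\times\X_0$ that maximizes $\E[f(S,\bx)]$
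\State Evaluate a second point of $\I_H\times\X_0$ that maximizes $\sum_{s\in\D}s\,I(Z_s;Y)$
\end{algorithmic}
\end{algorithm}

\subsection{General rewards}
\begin{thm}\label{thm:main}
There is a randomized algorithm with two-point feedback such that, against every adversary satisfying Assumptions~\ref{a:1}--\ref{a:3},
\[
R(1)=O\big(Nd^3\ln^{11}(4dT)\,\V\big),
\]
where $\V$ is given by \eqref{eq:V}. The algorithm does not need to know $V^S$ or $V^{\bx}$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $\X=\BB$, $C=G=1$, $N\ge2$, $v_S\ge1$ and $v_{\bx}\ge0$. For every algorithm with two-point feedback, there is an adversary satisfying Assumptions~\ref{a:1}--\ref{a:3} with $\E[V^S]\le v_S$, $\E[V^{\bx}]\le v_{\bx}$ and
\[
R(1)\ge\tfrac1{240}\min\{T,\,N(v_S+d\,v_{\bx})\}.
\]
\end{thm}

\noindent$\bullet$ {\bf The minimax rate.} Since $R(1)\le CT$ always holds, the two theorems show that the minimax regret on the unit ball is $\min\{T,N(v_S+v_{\bx})\}$ for every fixed $d$, up to powers of $\ln(NT)$. The term $Nd\,v_{\bx}$ of the lower bound uses an adversary that reacts to both evaluated points and has several maximizers to select from. The term $Nv_S$ uses neither feature.

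\medskip\noindent$\bullet$ {\bf Comparison to existing works.} For $H=1$, Theorem~\ref{thm:main} replaces the factors $T^{3/4}$ and $T^{1/2}$ of \cite[Section~4.1]{ye} by a polylogarithm, at the cost of higher powers of $n$ and $d$. Its path length is that of the benchmark, whereas the one in \cite[Section~4.1]{ye} follows the elements chosen by the algorithm. The theorem depends on the benchmark being optimal in each round. It gives no guarantee on static regret when the maximizers move quickly.

\begin{rem}\label{rem:same}
Theorem~\ref{thm:main} fails for same-set feedback, by the classical bandit lower bound. Give one hidden $S^\star\in\I_H$ a mean $\mu_{S^\star}>1/2$, and give the other sets in $\I_H$ the mean $\mu_S=1/2$. Put $f_t(S,\bx)=\BI\{U_t\le\mu_S\}$, where the $U_t$ are independent and uniform on $[0,1]$, and give smaller sets reward $0$ and larger sets reward $1$. Then $S^\star$ is optimal in every round, so we may take $V^S=1$ and $V^{\bx}=0$. With same-set feedback, the decision maker faces the Bernoulli bandit in the proof of \cite[Theorem~5.1]{auer}. For a suitable $\mu_{S^\star}$ and $N\ge2$, this gives $R(1)=\Omega(\min\{T,\sqrt{NT}\})$.
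\end{rem}

\subsection{Rewards with a common continuous maximizer}
Theorem~\ref{thm:lower} shows that the factor $N=\binom nH$ is necessary in general. We now add the assumption that \cite{ye} makes for $H>1$.

\begin{assum}\label{a:4}
For all $t$, $S\in\I$ and $\bx\in\X$, we have $f_t(S,\bx_t^\star)\ge f_t(S,\bx)$.
\end{assum}

Write $g(i\mid S)=g(S\cup\{i\})-g(S)$. A set function $g$ has \emph{submodularity ratio at least $\kappa$} if $\sum_{i\in\Omega\setminus S}g(i\mid S)\ge\kappa(g(S\cup\Omega)-g(S))$ for all $S,\Omega\subseteq[n]$. It has \emph{curvature at most $c$} if $g(i\mid\Omega)\ge(1-c)g(i\mid S)$ for all $S\subseteq\Omega$ and $i\notin\Omega$. It is \emph{modular} if $g(S)=\sum_{i\in S}g(\{i\})$ for all $S$.

\begin{thm}\label{thm:sets}
Suppose that Assumptions~\ref{a:1}--\ref{a:4} hold.

\noindent(a) If every $f_t(\cdot,\bx_t^\star)$ is modular, then some algorithm with two-point feedback achieves
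\[
R(1)=O\big(nHd^3\ln^{11}(4dT)\,\V\big).
\]
(b) Let $\kappa,c\in(0,1]$ be known, and let $\alpha=\frac1c(1-e^{-c\kappa})$. Suppose that Assumption~\ref{a:2} holds for all $S\in\I$, and that every $f_t(\cdot,\bx_t^\star)$ has submodularity ratio at least $\kappa$ and curvature at most $c$. Then some algorithm with same-set feedback achieves
\[
R(\alpha)=O\big(n^2H^8c^{-2}\kappa^{-4}d^3\ln^{11}(4dT)\,\V\big).
\]
\end{thm}

\noindent$\bullet$ {\bf The factors in the regret bounds.} Since $\ln N\le H\ln n$, both bounds are polynomial in $n$ and $H$. They replace the factors $T^{5/6}$ and $T^{2/3}$ of \cite[Section~4.2]{ye} by a polylogarithm. Part~(a) relies on a second evaluation that swaps one element. Part~(b) relies on the gap, of order at least $c\kappa^2/H$, between $\alpha$ and the guarantee of the greedy algorithm for finite $H$. This is why it is compatible with Remark~\ref{rem:same}, and why it deteriorates as $c\to0$.

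\section{Applications}
Taking $n=H=1$ in Theorem~\ref{thm:main} gives a result for a single continuous variable.

\begin{cor}\label{cor:oco}
Let $h_1,\dots,h_T:\X\to[0,C]$ be adaptively chosen concave $G$-Lipschitz functions with maximizers $\bx_1^\star,\dots,\bx_T^\star$, where $\X$ satisfies Assumption~\ref{a:1}. Some algorithm that observes two exact values per round achieves
\[
\E\Big[\sum_{t=1}^T\big(h_t(\bx_t^\star)-h_t(\bx_t)\big)\Big]=O\Big(d^4\ln^{11}(4dT)\big(B+G\,\E[V^{\bx}]\big)\Big).
\]
\end{cor}

In fixed dimension, this improves the two-point rate $\sqrt{T(1+V^{\bx})}$ of \cite{yang} to the full-information rate, up to logarithms. A bound of a similar form is stated in \cite[Proposition~5(c)]{ye} for strongly concave rewards. Its proof treats $1/\eta_t=\mu t$ as a multiple of $1/t$, and we do not use it.

Next, consider online subset selection with separable rewards, as in \cite[Section~5]{ye}. Here $d=n$, $\X$ is a product of intervals, and $f_t(S,\bx)=\sum_{i\in S}h_t^i((\bx)_i)$ with nonnegative concave $h_t^i$, subject to Assumptions~\ref{a:1}--\ref{a:2}. Let each coordinate of $\bx_t^\star$ maximize the corresponding $h_t^i$. Then Assumptions~\ref{a:3}--\ref{a:4} hold and $f_t(\cdot,\bx_t^\star)$ is modular. Theorem~\ref{thm:sets}(a) gives $R(1)=\tilde O(n^5H\,\E[V^S+V^{\bx}])$, however much the functions $h_t^i$ change in other respects. For example, when the variation is $O(T^{1/6})$, the regret is $\tilde O(T^{1/6})$ for fixed $n$. The rate reported for that regime in \cite[Section~6]{ye} is $T^{3/4}\ln T$.

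\section{Conclusion}
When the second evaluation may use any set, the minimax regret of OMDCO against adaptive adversaries is $\min\{T,N(V^S+V^{\bx})\}$ on the unit ball, in fixed dimension and up to logarithms. The coefficient of $NV^{\bx}$ lies between $d$ and $d^4$. Closing this gap, and finding a polynomial-time algorithm with the same dependence on $T$, remain open.

\appendix
\section{Proofs in Section~\ref{sec:prelim}}\label{app:A}
For probability measures $P$ and $Q$, let $h^2=h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $h$ is a metric and does not increase under a Markov kernel. Its square is at most the Kullback--Leibler divergence, and at most twice the total variation distance. For an event $F$ and a bounded function $\Psi$,
\begin{align}
P(F)&\le2Q(F)+2h^2,\label{eq:H1}\\
|\E_P\Psi-\E_Q\Psi|&\le2h\sqrt{\E_P\Psi^2}+h^2\sup|\Psi|.\label{eq:H2}
\end{align}
The first follows from $|\sqrt{P(F)}-\sqrt{Q(F)}|\le h$. The second follows from the Cauchy--Schwarz inequality and $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. Let $J(\cdot\,;\cdot)$ be the squared Hellinger distance between the joint law of two random variables and the product of their laws, so that $J\le I$. We also use that, for $a\ge0$ and $\beta>0$,
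\begin{equation}\label{eq:layer}
a\le\beta\ep+\sum_{s\in\D}\beta s\,\BI\{a>\beta s\}+(a-2\beta)^+,\qquad\sum_{s\in\D}s\,\BI\{a>s\}\le2a.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:info}}
We may assume that $\Pr(E)>\ep$, since otherwise the claim is trivial.

\medskip\noindent\emph{Step 1: Smoothing and resampling.}
Extend $w$ to a convex $1$-Lipschitz function on $\R^d$ by $w(\by)=\min_{\bx\in\X}(w(\bx)+\norm{\by-\bx})$. Let $\zeta$ be independent and uniform on $[-\ep,\ep]$, and put $\bar w=w+\zeta$. For every fixed $\by\in\R^d$, the range of $w$ and condition (ii) give
\begin{equation}\label{eq:wbar}
|\bar w(\by)|\le2+\dist(\by,\X),\qquad\E[\bar w(\by)]\ge-\ep-\dist(\by,\X).
\end{equation}
Let $\xi=\bx^\star$ on $E$, and let $\xi$ equal a dummy symbol otherwise. For $s\in\D$, draw $\xi_s$ from the conditional law of $\xi$ given $Z_s$, using fresh randomness. Then $\xi_s$ has the same law as $\xi$, and $\xi_s\in\X$ exactly when $E$ occurs. On $E$ we have $\norm{\xi_s-\bx^\star}\le2s$. Hence, by (i),
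\begin{equation}\label{eq:resample}
\bar w(\xi_s)\le w(\bx^\star)+3s\le3s\quad\text{on }E.
\end{equation}

\noindent\emph{Step 2: Groups without outliers.}
Put $\delta=\ep^4$ and $\varrho=\sqrt{18dL}$. We construct at most $2L$ disjoint finite subsets of $\X$, called groups, with two properties. First, the probability that $\xi$ lies in $\X$ but in no group is at most $\ep$. Second, let $\bz$ and $\Sigma$ be the mean and covariance of $\xi$ given that it lies in a group $U$, and put $A=(\Sigma+\delta^2\mathbf I)^{1/2}$. Then
\begin{equation}\label{eq:group}
\bv_{\bx}:=A^{-1}(\bx-\bz)\quad\text{satisfies}\quad\norm{\bv_{\bx}}\le\varrho\quad\text{for all }\bx\in U.
\end{equation}

Let $q$ be the law of $\xi$ conditioned on the points of $\X$ that are not yet in a group. For a subset $U$ of its support, with $q$-weighted mean $\bz_U$, put
\[
M_U=\delta^2\mathbf I+\sum_{\bx\in U}q(\bx)(\bx-\bz_U)(\bx-\bz_U)^\top.
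\]
Start from the whole support, and repeatedly delete a point $\bx$ with $(\bx-\bz_U)^\top M_U^{-1}(\bx-\bz_U)>\varrho^2$. Recentering at the new mean can only decrease $M_U$ in the semidefinite order. A deletion therefore multiplies $\det M_U$ by at most $1-q(\bx)\varrho^2\le e^{-q(\bx)\varrho^2}$. The determinant stays in $[\delta^{2d},2^d]$, so the total deleted mass is at most $d\ln(2/\delta^2)/\varrho^2\le1/2$. The final set satisfies \eqref{eq:group}, because $M_U=\delta^2\mathbf I+q(U)\Sigma\preceq A^2$. We declare it a group and repeat. After at most $\log_2(1/\ep)\le2L$ repetitions, the remaining probability is at most $\ep$.

\medskip\noindent\emph{Step 3: A Gaussian identity.}
Fix a group $U$. Let $p=\Pr(\xi\in U)$, and let $\E_U$ denote the average over $\bx$ drawn from the law of $\xi$ given $\xi\in U$. Let $\bu$ be an independent standard Gaussian vector, and define
\[
\sigma=\frac1{16\varrho\sqrt L},\qquad\by=\bz+\sigma A\bu,\qquad W=\bar w(\by),\qquad m_{\bx}=1+\sigma\bv_{\bx}^\top\bu.
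\]
The weights $m_{\bx}$ are chosen to move the mean of the group almost exactly to $\by$:
\begin{equation}\label{eq:balance}
\E_U[m_{\bx}]=1,\qquad\E_U[m_{\bx}(\by-\bx)]=\sigma(A-\Sigma A^{-1})\bu=\sigma\delta^2A^{-1}\bu.
\end{equation}
The last vector has norm at most $\delta\norm{\bu}$. Now apply Gaussian integration by parts to the vector field $\bu\mapsto m_{\bx}(\bu-\bv_{\bx}/\sigma)$. For every Lipschitz $\psi:\R^d\to\R$ and every $\bx\in U$, this gives
\begin{equation}\label{eq:stein}
\E_{\bu}[\psi(\by)k_{\bx}]=\E_{\bu}\big[m_{\bx}\nabla\psi(\by)^\top(\by-\bx)\big],
\end{equation}
where
\[
k_{\bx}=m_{\bx}\big(\norm{\bu}^2-d-\bv_{\bx}^\top\bu/\sigma\big)-\sigma\bv_{\bx}^\top\bu+\norm{\bv_{\bx}}^2.
\]

Let $\G_{\bx}$ be the event that $|\sigma\bv_{\bx}^\top\bu|\le1/2$ and $\norm{\bu}^2\le64dL$. The Gaussian tail bound, applied to $\bv_{\bx}^\top\bu$ and to each coordinate of $\bu$, gives $\Pr(\G_{\bx}^c)\le(2+2d)\ep^{32}\le\ep^{31}$. Since $\norm{A}\le\sqrt2$, on $\G_{\bx}$ we have
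\begin{equation}\label{eq:good}
m_{\bx}\ge1/2,\qquad|k_{\bx}|=O(dL^2),\qquad\norm{\by-\bz}\le1,\qquad W\le3.
\end{equation}
Call a quantity \emph{tame} if its absolute value is $O(\ep^{-4})(1+\norm{\bu})^4$. Since $d,L\le1/\ep$, both $Wk_{\bx}/\ep$ and $m_{\bx}\norm{\by-\bx}/\ep$ are tame. By the Cauchy--Schwarz inequality, the event $\G_{\bx}^c$ contributes $O(\ep^{-4}d^2\ep^{15})=O(\ep^9)$ to the expectation of a tame quantity.

The point $\E_U[m_{\bx}^+\bx]/\E_U[m_{\bx}^+]$ lies in $\X$, and $\E_U[m_{\bx}^+]\ge1$. So \eqref{eq:balance} gives $\dist(\by,\X)\le\delta\norm{\bu}+\E_U[m_{\bx}^-\norm{\by-\bx}]$. As $m_{\bx}^-$ vanishes on $\G_{\bx}$, we obtain
\begin{equation}\label{eq:dist}
\E[\dist(\by,\X)]=O(\ep^3).
\end{equation}

\noindent\emph{Step 4: Large values reveal information.}
Fix $s\in\D$ and put $J_s=J(Z_s;(\by,W))$. Let $P$ be the joint law of $\xi_s$ and $(\by,W)$, and let $Q$ be the product of their laws. Since $\xi_s$ is obtained from $Z_s$ by a Markov kernel, $h^2(P,Q)\le J_s$. Note that $\by$ determines $\bu$. Define
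\[
\phi(a)=\ln\max\{1,a/(6s)\},\qquad\Psi(\bx,\by,W)=\phi(W)\,k_{\bx}\,\BI\{\bx\in U\}\,\BI\{\G_{\bx}\}.
\]
By \eqref{eq:good}, $|\Psi|\le b\,\BI\{\bx\in U,\,W>6s\}$ for some $b=O(dL^3)$ with $b\ge1$.

We estimate the mean of $\Psi$ under each law by conditioning on $\bar w$ and $\bx$, and applying \eqref{eq:stein} to $\psi=\phi\circ\bar w$. Almost everywhere, $\nabla\psi(\by)=\BI\{W>6s\}\nabla\bar w(\by)/W$, which has norm at most $1/\ep$. The integrands on both sides of \eqref{eq:stein} are tame, so inserting or removing $\BI\{\G_{\bx}\}$ changes either side by $O(\ep)$.

Under $Q$, the point $\bx$ is independent of $\bar w$. Averaging \eqref{eq:stein} over $\bx$ and using \eqref{eq:balance} gives
\[
|\E_Q\Psi|\le\delta\,\E\norm{\bu}/\ep+O(\ep)=O(\ep).
\]
Under $P$, we have $\bar w(\bx)\le3s$ whenever $\bx\in U$, by \eqref{eq:resample}. Convexity then gives
\[
\nabla\psi(\by)^\top(\by-\bx)\ge\BI\{W>6s\}\frac{W-3s}{W}\ge\tfrac12\BI\{W>6s\}.
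\]
With $\pi=\Pr(\xi_s\in U,\,W>6s)$, it follows from \eqref{eq:good} that $\E_P\Psi\ge\pi/4-O(\ep)$. Thus \eqref{eq:H2} yields
\[
\pi/4\le2b\sqrt{\pi J_s}+bJ_s+O(\ep),
\]
and so $\pi=O(b^2J_s+\ep)$. By \eqref{eq:H1} with $P$ and $Q$ exchanged, $p\Pr(W>6s)=O(b^2J_s+\ep)$.

Put $\mathcal J_U=\ep+\sum_{s\in\D}sJ_s$. Apply \eqref{eq:layer} to $W^+$ with $\beta=6$, and use \eqref{eq:wbar} and \eqref{eq:dist} for the last term. This gives $p\,\E[W^+]=O(b^2\mathcal J_U)$. Since $\by$ is independent of $\bar w$, the same two displays give $\E[W]\ge-O(\ep)$. As $|W|=2W^+-W$, we conclude that
\begin{equation}\label{eq:flat}
p\,\E|W|=O(b^2\mathcal J_U).
\end{equation}

\noindent\emph{Step 5: A flat convex function has no deep point.}
Let $\lambda=\sigma/(2\varrho)\le1/(576d)$. For $\bx\in U$, put $\by'=(1-\lambda)\by+\lambda\bx$. The Kullback--Leibler divergence of the law of $\by'$ from the law of $\by$ is
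\[
\tfrac12\Big(\lambda^2\norm{\bv_{\bx}}^2/\sigma^2+d\big((1-\lambda)^2-1-2\ln(1-\lambda)\big)\Big)\le\tfrac12\big(\tfrac14+3d\lambda^2\big)\le\tfrac14.
\]
By Pinsker's inequality, the two laws are within total variation distance $1/2$. Suppose that $\bar w(\bx)<-2s/\lambda$. By convexity, for every $\by$ we have $\bar w(\by)>s$ or $\bar w(\by')<-s$. Hence $\Pr_{\bu}(|W|>s)\ge1/2$.

Now let $\beta=2/\lambda+3=O(dL^{3/2})$. If $E$ occurs and $w(\bx^\star)<-\beta s$, then \eqref{eq:resample} gives $\bar w(\xi_s)<-2s/\lambda$. The previous paragraph and \eqref{eq:H1} therefore imply
\[
\Pr\big(\xi_s\in U,\ w(\bx^\star)<-\beta s\big)\le2\Pr(\xi_s\in U,\ |W|>s)\le4p\Pr(|W|>s)+4J_s.
\]
Multiply by $s$ and sum over $s\in\D$. By \eqref{eq:layer} and \eqref{eq:flat}, the result is $O(b^2\mathcal J_U)$. Next sum over the groups. For each $s$, the event that $E$ occurs and $\xi_s$ lies in no group has probability at most $\ep$. Applying \eqref{eq:layer} to $-w(\bx^\star)\BI\{E\}\in[0,1]$, we obtain
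\begin{equation}\label{eq:almost}
\E[-w(\bx^\star)\BI\{E\}]=O(\beta Lb^2)\max_U\mathcal J_U=O(d^3L^9)\max_U\mathcal J_U.
\end{equation}

\noindent\emph{Step 6: Discretization.}
Take a group that attains the maximum. Let $\hat\by$ be a point of $\X_0$ nearest to $\by$, and put $\hat W=\hat w(\hat\by)+\zeta$. Given $\by$ and the outcome of the original probability space, $W$ and $\hat W$ are uniform on intervals of length $2\ep$. The centers of these intervals differ by at most $\dist(\by,\X)+2\ep^3$. By \eqref{eq:dist}, the laws of $(Z_s,\by,W)$ and $(Z_s,\by,\hat W)$ are within total variation distance $O(\ep^2)$. The same is then true of the corresponding products of laws. The triangle inequality for $h$ gives
\[
J_s\le3J\big(Z_s;(\by,\hat W)\big)+O(\ep^2)\le3\sum_{\bx\in\X_0}\Pr(\hat\by=\bx)\,I\big(Z_s;\hat w(\bx)\big)+O(\ep^2),
\]
where we used $J\le I$ and the independence of $(\by,\zeta)$ from the original space. Substitute this in \eqref{eq:almost}, and let $\tilde\bx$ maximize $\sum_ss\,I(Z_s;\hat w(\bx))$ over $\X_0$.\hfill$\blacksquare$

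\subsection{Proof of Proposition~\ref{prop:reduce}}
First suppose that the adversary is drawn from a known, finitely supported prior over deterministic adaptive strategies. For $s\in\D$, fix an $(s/2)$-net of $\X$ with at most $(5/s)^d$ points. Let $\bx_{1,s}$ be a net point nearest to $\bx_1^\star$. For $t\ge2$, keep $\bx_{t,s}=\bx_{t-1,s}$ if this point is within distance $s$ of $\bx_t^\star$, and otherwise reset it to a net point nearest to $\bx_t^\star$. Before each reset, the maximizer has traveled more than $s/2$ since the point was last set. So there are at most $2V^{\bx}/s$ resets. Put $Z_{t,s}=(S_t^\star,\bx_{t,s})$.

Let $\F_t$ be the list of observations $Y_1,\dots,Y_t$. The law of $(f_t,S_t^\star,\bx_t^\star,(Z_{t,s})_s)$ given $\F_{t-1}$ depends only on the prior and the rules used before round $t$. It is a one-round problem, and in round $t$ we use a rule that satisfies \eqref{eq:oneround} for it. Since $T\ep\le1$,
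\begin{equation}\label{eq:bayes}
R(\alpha)\le\Gamma\Big(1+\sum_{s\in\D}s\sum_{t=1}^TI(Z_{t,s};Y_t\mid\F_{t-1})\Big).
\end{equation}
For $t\ge2$ we have $\Ent(Z_{t,s}\mid\F_{t-1})\le\Ent(Z_{t-1,s}\mid\F_{t-1})+\Ent(Z_{t,s}\mid Z_{t-1,s})$. Hence
\[
\sum_{t=1}^TI(Z_{t,s};Y_t\mid\F_{t-1})=\sum_{t=1}^T\big(\Ent(Z_{t,s}\mid\F_{t-1})-\Ent(Z_{t,s}\mid\F_t)\big)\le\Ent(Z_{1,s})+\sum_{t=2}^T\Ent(Z_{t,s}\mid Z_{t-1,s}).
\]
Consider any process $(X_t)$ with $M$ possible values and an expected number $\nu$ of changes. Bound each conditional entropy by the cross-entropy of a forecast that gives probability $1-1/T$ to the previous value and $1/(MT)$ to each other value. This gives
\[
\Ent(X_1)+\sum_{t=2}^T\Ent(X_t\mid X_{t-1})\le(1+\nu)\ln(MT)+1.
\]
Applying this to the two components of $Z_{t,s}$, we see that the inner sum in \eqref{eq:bayes} is at most
\[
\E[V^S]\ln(NT)+\big(1+2\E[V^{\bx}]/s\big)\,O(dL).
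\]
Since $\sum_ss\le2$ and $|\D|=O(L)$, we get $R(\alpha)\le c_1\Gamma L^2\V$ for an absolute constant $c_1$.

Now consider the zero-sum game whose payoff to the adversary is
\[
\sum_{t=1}^T\big(\alpha f_t(S_t^\star,\bx_t^\star)-f_t(S_t,\bx_t)\big)-c_1\Gamma L^2\big((1+\ln N)V^S+d(1+V^{\bx})\big).
\]
Restrict the decision maker to points of $\I\times\X_0$ and to rounded observations, and also to same-set feedback if the rules use it. The decision maker then has finitely many deterministic strategies, and the payoff is bounded. We have shown that every finitely supported mixture of adversaries has a reply with expected payoff at most $0$. The minimax theorem holds for bounded payoffs when one player has finitely many strategies. It provides one mixture of the decision maker's strategies with expected payoff at most $0$ against every deterministic adversary, and hence against every randomized one.\hfill$\blacksquare$

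\section{Proofs in Section~4}\label{app:B}
\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sets}(a)}
Consider a one-round problem, and let $(S,\bx)$ be the point played by Algorithm~\ref{alg}. For $S'\in\I_H$, put $w_{S'}(\cdot)=f(S,\bx)-f(S',\cdot)$. This function is convex and $1$-Lipschitz with values in $[-1,1]$, and it satisfies (ii) by the choice of $(S,\bx)$. The difference of the two rounded rewards approximates it to within $\ep^3$. Let $E$ be any event that is determined by $S^\star$ and on which $f(S',\bx^\star)\ge f(S,\bx)$. Proposition~\ref{prop:info} and the choice of the second point give
\begin{equation}\label{eq:local}
\E\big[(f(S',\bx^\star)-f(S,\bx))\BI\{E\}\big]\le K\Big(\ep+\sum_{s\in\D}s\,I(Z_s;Y)\Big).
\end{equation}

For Theorem~\ref{thm:main}, take $E=\{S^\star=S'\}$, which is allowed because $(S^\star,\bx^\star)$ is a maximizer. Summing \eqref{eq:local} over $S'\in\I_H$ gives \eqref{eq:oneround} with $\alpha=1$ and $\Gamma=NK$.

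For Theorem~\ref{thm:sets}(a), write $g=f(\cdot,\bx^\star)$. For $i\in S$ and $j\notin S$, let $S_{ij}=(S\setminus\{i\})\cup\{j\}$ and $E_{ij}=\{i\notin S^\star,\,j\in S^\star\}$. On $E_{ij}$, modularity and the optimality of $S^\star$ give $g(\{j\})\ge g(\{i\})$. Together with Assumption~\ref{a:4}, this gives $g(S_{ij})\ge g(S)\ge f(S,\bx)$ on $E_{ij}$. Matching $S\setminus S^\star$ with $S^\star\setminus S$, we obtain
\[
g(S^\star)-f(S,\bx)\le\big(g(S)-f(S,\bx)\big)+\sum_{i\in S,\,j\notin S}\big(g(S_{ij})-f(S,\bx)\big)\BI\{E_{ij}\}.
\]
There are $1+H(n-H)\le nH$ terms, and \eqref{eq:local} applies to each of them. So \eqref{eq:oneround} holds with $\alpha=1$ and $\Gamma=nHK$.

In both cases, Proposition~\ref{prop:reduce} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
We use two adversaries. Both give reward $0$ to sets smaller than $H$ and reward $1$ to sets larger than $H$, so Assumption~\ref{a:3} holds.

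\medskip\noindent\emph{Switches.}
Start with $\lfloor v_S\rfloor$ blocks of $\lceil N/4\rceil$ rounds each, truncated at $T$, and keep the last function afterwards. In each block, draw $S^\star\in\I_H$ uniformly, give it reward $1$, and give the other sets in $\I_H$ reward $0$. Take $\bx_t^\star=\mathbf 0$. Then $V^S\le v_S$ and $V^{\bx}=0$.

Compare a block with the run in which all its answers are $0$. If the decision maker plays $S^\star$ in round $\tau$ of the block, then $S^\star$ is among the first $2\tau-1$ sets named in that run. This has probability at most $(2\lceil N/4\rceil-1)/N\le3/4$. Hence
\[
R(1)\ge\tfrac14\min\{T,\lfloor v_S\rfloor N/4\}\ge\tfrac1{32}\min\{T,Nv_S\}.
\]

\noindent\emph{Drift.}
Let $\eta=\min\{1,dNv_{\bx}/(40T)\}$. For each $S\in\I_H$, draw a uniform unit vector $\theta_S$, and use the reward $1-\frac12\norm{\bx-\eta\theta_S}$. Let $U_S$ be the span of the continuous points that have been evaluated with $S$ since $\theta_S$ was last drawn. Let $\Pi_S$ be the orthogonal projection onto $U_S$, and put
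\[
\Phi_S=\norm{\Pi_S\theta_S}^2+\dim(U_S)/d.
\]
At the end of each round, redraw every $\theta_S$ with $\Phi_S\ge1/2$, which resets $U_S$ and $\Phi_S$ to zero.

The reward at $(S,\bx)$ depends on $\theta_S$ only through $\bx^\top\theta_S$. We may therefore reveal all the vectors $\Pi_S\theta_S$ to the decision maker, and these also determine the redraw times. Given the revealed information, each $\theta_S-\Pi_S\theta_S$ is uniform on a sphere in $U_S^\perp$. At the start of a round, this sphere has radius at least $1/\sqrt2$. By symmetry and the triangle inequality, $\norm{\bx-\eta\theta_S}$ then has conditional mean at least $\eta/\sqrt2$ for every $S$ and $\bx$. The optimal reward is $1$, so
\[
R(1)\ge\eta T/3\ge\tfrac1{120}\min\{T,dNv_{\bx}\}.
\]

It remains to bound the variation. Just before an evaluation that enlarges $U_S$, we have $\dim U_S<d/2+1$ and $\dim U_S\le d-1$, so $d-\dim U_S\ge d/4$. That evaluation raises $\Phi_S$ by at most $1/(d-\dim U_S)+1/d\le5/d$ in conditional expectation. There are $2T$ evaluations, and each redraw uses up an increase of at least $1/2$. The expected total number of redraws is thus at most $20T/d$.

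Every pair $(S,\eta\theta_S)$ is a maximizer. Let the adversary select the one with $S=S^\star$ in all rounds, where $S^\star$ is uniform on $\I_H$ and independent of everything else. Then $V^S=1$ and $\E[V^{\bx}]\le2\eta\cdot20T/(dN)\le v_{\bx}$.

\medskip
The larger of the two regret bounds is at least $\frac1{240}\min\{T,N(v_S+dv_{\bx})\}$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sets}(b)}
We use \cite[Theorem~1]{bian}. It states that, for a nondecreasing set function that vanishes at $\emptyset$ and has submodularity ratio $\kappa$ and curvature $c$, a run of $H$ greedy steps attains the fraction
\[
\alpha_H=\tfrac1c\big(1-(1-c\kappa/H)^H\big)
\]
of the optimum over $\I$. This fraction is nondecreasing in $\kappa$ and nonincreasing in $c$, so bounds on the two parameters suffice. From $(1-a/H)^H\le e^{-a-a^2/(2H)}$ with $a=c\kappa$, we get $\alpha_H-\alpha\ge\theta:=c\kappa^2/(8H)$.

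Consider a one-round problem. Put $g=f(\cdot,\bx^\star)$, $\bar g=\E[g]$, $g^\circ=\E[g\mid S^\star]$ and $F=\E[g(S^\star)]$. Let $S=\{i_1,\dots,i_H\}$ be the output of the greedy algorithm on $\bar g$, listed in the order of selection. Let $\mathcal N$ be the family of at most $nH$ sets that this run compares, and put $\Delta=\max_{S'\in\mathcal N}|g^\circ(S')-\bar g(S')|$.

Add to $g^\circ$ the modular function that gives weight $2\Delta(H-l+1)$ to $i_l$ and weight $0$ to the elements outside $S$. Then $i_1,\dots,i_H$ is a greedy run for the sum. The inequalities that define $\kappa$ and $c$ are preserved under averaging and under adding a nonnegative modular function. Hence $g^\circ(S)+2H^2\Delta\ge\alpha_Hg^\circ(S^\star)$, and taking expectations gives
\begin{equation}\label{eq:greedy}
\bar g(S)\ge\alpha_HF-2H^2\,\E[\Delta].
\end{equation}

For $S'\in\mathcal N$, let $\bx_{S'}$ maximize $\E[f(S',\cdot)]$ over $\X_0$. By Assumption~\ref{a:4}, Proposition~\ref{prop:info} applies to $w=f(S',\bx_{S'})-f(S',\cdot)$, with $E$ the whole space. It provides a second point with the same set $S'$. Let $Y_{S'}$ be the observation from this pair of points, and put
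\[
\iota=\max_{S'\in\mathcal N}\Big(\ep+\sum_{s\in\D}s\,I(Z_s;Y_{S'})\Big).
\]
Let $r$ be the rounded value of $f(S',\bx_{S'})$. Then $0\le r\le g(S')\le g(S^\star)\le1$ and $\E[g(S')-r]\le K\iota+\ep^3\le2K\iota$. The term $s=1$ shows that $I(S^\star;r)\le\iota$. Apply \eqref{eq:H2} to the joint and product laws of $S^\star$ and $r$, with $\Psi=r\cdot\operatorname{sign}(\E[r\mid S^\star]-\E[r])$. Since $\E[r^2]\le F$, this gives
\[
\E\big|\E[r\mid S^\star]-\E[r]\big|\le2\sqrt{\iota F}+\iota.
\]
Therefore $\E[\Delta]\le nH(5K\iota+2\sqrt{\iota F})$. Since $S\in\mathcal N$, it follows from \eqref{eq:greedy} that
\[
\E[f(S,\bx_S)]\ge\alpha_HF-11nH^3K\iota-4nH^3\sqrt{\iota F}\ge(\alpha+\theta/2)F-\big(11nH^3K+8n^2H^6/\theta\big)\iota.
\]

Our rule is as follows. With probability $\theta/2$, use the pair of points that attains $\iota$. Otherwise, play $(S,\bx_S)$ and repeat it as the second point. The first option lowers the expected reward by at most $\theta F/2$, and it ensures that $\ep+\sum_ss\,I(Z_s;Y)\ge\theta\iota/2$. Thus \eqref{eq:oneround} holds with $\Gamma=O(Kn^2H^6/\theta^2)$, and Proposition~\ref{prop:reduce} completes the proof.\hfill$\blacksquare$

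\end{document}
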